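# The trade-off between margin complexity and γ₂

Claude

*Autonomous unpublished manuscript*

We determine how large the factorization norm of a sign matrix can be when its margin complexity is at most a given constant $k$. For $n\times n$ matrices the answer is $n^{1/2-\varepsilon}$, where $\varepsilon$ is of order $1/\sqrt k$ up to a factor $\log k$. The upper bound holds with the rank in place of $n$.

## 1. Introduction

How much cheaper is it to represent the *signs* of a matrix than to represent the matrix itself? When the cost of a representation is the length of its vectors, the two costs are the margin complexity $mc(A)$ and the norm $\gamma_2(A)$. Linial, Mendelson, Schechtman and Shraibman [10] showed that every sign matrix satisfies

$$mc(A)\le\gamma_2(A)\le\sqrt{\operatorname{rank}(A)}.$$

They also found a large gap in the first inequality: there are $n\times n$ matrices with $mc(A)=O(\log n)$ and $\gamma_2(A)=\Omega(\sqrt n/\log n)$.

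Later work made the margin complexity bounded. Göös, Harms and Riazanov [6] obtained $\gamma_2(A)=2^{\Omega(\sqrt{\log n})}$ with constant randomized communication cost, and hence with constant margin. The strongest result we know is due to Adibelli and Tomon [1], who build on a construction of Goh and Hatami. For every $\varepsilon>0$ they obtain $\gamma_2(A)\ge n^{1/2-\varepsilon}$ with randomized cost $O_\varepsilon(1)$.

So the least margin complexity $k(\varepsilon)$ that permits $\gamma_2(A)\ge n^{1/2-\varepsilon}$ for arbitrarily large $n$ is finite. How does it grow? The standard conversion of protocols to margins cannot give a bound below $2^{\Omega(1/\varepsilon)}$ (Remark 5.4). In the other direction, polynomial approximation of the sign function gives $k(\varepsilon)=\Omega(1/\varepsilon)$. We show that the growth is essentially quadratic. Our results are the following.

- **Upper bound (Theorem 4.1).** Every sign matrix with $mc(A)\le k$ satisfies
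$$\gamma_2(A)\le C_k\operatorname{rank}(A)^{\frac12-\frac1{25\sqrt k}}.$$
- **Construction (Theorem 5.1).** For all $k,n\ge2$ there is an $n\times n$ sign matrix with
$$mc(A)\le k\qquad\text{and}\qquad\gamma_2(A)\ge\frac1{\sqrt{3k}}\;n^{\frac12-\frac{C\log k}{\sqrt k}},$$
where $C$ is an absolute constant.
- Consequently, as $\varepsilon\to0$,
$$\Omega(\varepsilon^{-2})\le k(\varepsilon)\le O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\big).$$

The upper bound is the main part of the paper. It rests on a resolvent estimate for Schur multipliers on the Schatten class $S_q$. General interpolation, as in Shneiberg's theorem [12], gives such an estimate for $|q-2|=O(1/k)$. We reach $|q-2|$ of order $1/\sqrt k$.

The proof borrows several ideas. Conjugation by a weight is the method of Combes and Thomas [4]. Concavity of entropy along a random walk is used as by Kaimanovich and Vershik [8]. The use of interpolation to study equality in entropy inequalities follows [3, 7, 13].

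Our examples are point-hyperplane incidence matrices, as in [1]. We bound their norm by characters and fourth moments, as in Section 3 of that paper. Class field towers were used in incidence geometry in the disproof of the unit distance conjecture, see [2]. We claim no novelty for these ingredients. What we add is a direct quadratic representation of the signs, which replaces the communication protocol.

## 2. Definitions and Tools

### 2.1. γ₂ and Schatten norms

We write $\|X\|_p$ for the $\ell_p$ norm of the singular values of $X$, so that $\|X\|_\infty$ is the operator norm. Also, $\langle X,Y\rangle=\operatorname{tr}XY^*$, the entrywise product is $X\circ Y$, and $J$ is the all-ones matrix. Placing matrices $X_j$ side by side gives the matrix $[X_j]_j$. For $p\ge2$,

$$\big\|[X_j]_j\big\|_p^2=\Big\|\sum_jX_jX_j^*\Big\|_{p/2}.\tag{1}$$

The norm $\gamma_2(B)$ is the minimum of $\max_{x,y}\|u_x\|\|v_y\|$ over all representations $B_{xy}=\langle u_x,v_y\rangle$. For real $B$ it does not matter whether the vectors are real or complex. It is well known (see [9]) that

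$$\gamma_2(B)=\max_{\|u\|=\|v\|=1}\|B\circ uv^*\|_1,\qquad\gamma_2(B\circ B')\le\gamma_2(B)\gamma_2(B').\tag{2}$$

### 2.2. Margin complexity

By [10, Lemma 3.1], $mc(A)$ is the minimum of $\gamma_2(B)$ over real matrices with $A_{xy}B_{xy}\ge1$ for all $x,y$. If $mc(A)\le k$, then $A$ and its transpose have VC dimension at most $k^2$ [10, Section 6.1]. By Grothendieck's inequality, a real matrix with $\gamma_2(B)\le k$ is $2k$ times a convex combination of rank-one sign matrices.

### 2.3. Entropy and interpolation

A *state* is a positive definite matrix of trace one. Its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. We use the following standard facts [14]:

- $S$ is concave, and $\log$ is operator monotone.
- The relative entropy $D(\rho\|\sigma)=-S(\rho)-\operatorname{tr}\rho\log\sigma$ is nonnegative.
- Applying a completely positive trace-preserving map to both arguments does not increase $D$.

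Let $\Sigma$ be the strip $0\le\operatorname{Re}z\le\frac12$, and define $q(z)$ by $1/q(z)=\frac12-\operatorname{Re}z$. For a state $\tau$ and $z\in\Sigma$, Hölder's inequality gives

$$\|\tau^{1/2-z}\|_{q(z)}=1,\qquad\|\tau^zY\|_2\le\|Y\|_{q(z)}.\tag{3}$$

Let $F$ be a bounded analytic matrix function on $\Sigma$. The Stein–Hirschman inequality [13, Theorem 3.1] states that

$$\log\|F(z)\|_{q(z)}\le\int_{\partial\Sigma}\log\|F(w)\|_{q(w)}\,d\mu_z(w),\tag{4}$$

where $\mu_z$ is harmonic measure. For $z=x+it$, the imaginary axis has $\mu_z$-mass $1-2x$, with density $\sin(2\pi x)/(\cosh2\pi(u-t)-\cos2\pi x)$ at $iu$. For fixed $0<x<\frac12$ and $|t|\le1$, this is within constant factors of the density of the probability measure

$$d\mu(u)=\pi e^{-2\pi|u|}\,du.$$

For such $z$, if $\|F\|_\infty=O(1)$ on the right boundary, then (4) and Jensen's inequality give

$$\|F(z)\|_{q(z)}\le O(1)\Big(\int\|F(iu)\|_2^2\,d\mu(u)\Big)^{1/q(z)}.\tag{5}$$

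By subharmonicity, the same bound holds for $\|F(z)\|_2$ if $\|F\|_2=O(1)$ on the right boundary. The matrix functions below are finite sums of terms $Ce^{cz}$ with $c$ real, so they are bounded on vertical strips.

## 3. A Resolvent Estimate

Throughout this section $k\ge1$ and $\eta>0$ are fixed, and

$$\theta=\frac1{24\sqrt k},\qquad\frac1q=\frac12-\theta,\qquad\kappa=16k.$$

**Theorem 3.1.** *There is a constant $C=C(k,\eta)$ with the following property. Let $P=\frac{4k}N\sum_{j=1}^N\alpha_j\beta_j^t$, where $\alpha_j,\beta_j$ are sign vectors, and suppose that every entry of $P$ has absolute value at least $1$. Then for every purely imaginary $\lambda$ with $|\lambda|\le8k$, and every complex matrix $T$,*

$$\|T\|_q\le Ce^{\eta N}\,\|P\circ T-\lambda T\|_q.$$

Put $a_j=\operatorname{diag}(\alpha_j)$ and $b_j=\frac12\operatorname{diag}(\beta_j)$ for $j\ge1$. Put $a_0=I$ and $b_0=-\frac{\lambda}{8k}I$. Draw indices $j,j'$ independently, with probabilities $p_0=\frac12$ and $p_j=\frac1{2N}$ for $j\ge1$. Define

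$$RX=P\circ X,\qquad HX=RX-\lambda X=\kappa\,\mathbb E_j\,a_jXb_j,\qquad\Phi X=\mathbb E_j\,a_jXa_j.$$

We allow rows and columns of $P$ to be repeated, and keep the same notation for the resulting operators. In particular, $H[X_j]_j=[HX_j]_j$. The operator $R$ is always self-adjoint, and $\|RX\|_2\ge\|X\|_2$.

Here is the plan. A counterexample to the theorem is an approximate null vector of $H$ in $S_q$. Multiplying it by a weight gives an approximate null vector, in $S_2$, of an operator $H-\theta H'+O(k\theta^2)$ with $H'$ skew-adjoint. The term $\theta H'$ is large, but it is harmless if $H'$ commutes with $H$. We construct a weight for which the two almost commute, and then modify the counterexample until it fits this weight.

### 3.1. Smoothing a counterexample

Suppose that the theorem fails. Then for every integer $\nu\ge1$ there is an instance with $\|T\|_q=1$ and $\|HT\|_q<e^{-\eta N}/\nu$. By appending zero columns and perturbing, we may assume that $T$ has full row rank.

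Fix $0<\xi\le\frac12$ with $\sqrt{1-\xi}\ge e^{-\eta}$. Choose $E\subseteq\{1,\dots,N\}$ by including each index independently with probability $\xi$, and let

$$T^\sharp=\Big[\sqrt{\Pr(E)}\,\Big(\prod_{j\in E}a_j\Big)T\Big]_E.$$

By (1), $\|T^\sharp\|_q\ge(1-\xi)^{N/2}\ge e^{-\eta N}$ and $\|HT^\sharp\|_q\le\|HT\|_q$. Changing the membership of one index changes $\Pr(E)$ by a factor of at most $1/\xi$. Hence $Z=T^\sharp T^{\sharp*}$ satisfies $\xi Z\le a_jZa_j\le Z/\xi$.

Replace $T$ by $T^\sharp/\|T^\sharp\|_q$, and consider the state $\rho_0=(TT^*)^{q/2}$. By operator monotonicity of the logarithm,

$$\|HT\|_q\le1/\nu,\qquad\|a_j(\log\rho_0)a_j-\log\rho_0\|_\infty\le M:=\tfrac q2\log\tfrac1\xi.$$

Let $g$ be any random product of the matrices $a_j$. Since $D(\mathbb E\,g\rho_0g\,\|\,\rho_0)\ge0$, we get

$$S(\mathbb E\,g\rho_0g)\le S(\rho_0)+M\cdot\mathbb E(\text{number of factors of }g).\tag{6}$$

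For every state $\tau$, the sequence $S(\Phi^s\tau)$ is nondecreasing and concave in $s$. Indeed,

$$S(\Phi\tau)-S(\tau)=\mathbb E_jD(a_j\tau a_j\,\|\,\Phi\tau),$$

and applying $\Phi$ to both arguments turns the right side into $S(\Phi^2\tau)-S(\Phi\tau)$, because the $a_j$ commute.

Let $h_\nu(s)=S(\Phi^s\rho_0)-S(\rho_0)$, which lies in $[0,Ms]$. Pass to a subsequence along which $h_\nu$ converges pointwise to a function $h$. This function is concave and $h(0)=0$, so $h(s)/s$ decreases to a limit $\bar h$.

For each integer $s$, put

$$\epsilon=e^{-s^2},\qquad K=1+\epsilon,\qquad m=\lceil s/\epsilon\rceil.$$

Choose an instance $\nu$ for which $\|HT\|_q\le\epsilon$, and for which $|h_\nu-h|\le1$ at both $s$ and $m$.

From now on all asymptotic notation refers to $s\to\infty$, and we assume $K^{s+1}\le2$. A quantity is *negligible* if it is $O(e^{-Cs})$ for every fixed $C$. Taking fixed positive powers, or multiplying by $e^{O(s)}$, preserves negligibility.

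### 3.2. The weight

Define the state

$$\omega=\sum_{l\ge0}\epsilon K^{-l-1}\Phi^l\rho_0,\qquad\text{and put}\qquad L=\log\omega,\quad a_j(z)=\omega^{-z}a_j\omega^z.$$

Thus $\omega=\mathbb E\,g\rho_0g$ for a random product $g$ with $1/\epsilon$ factors on average. We have $\Phi\omega=K\omega-\epsilon\rho_0\le K\omega$. Therefore

$$\mathbb E_j\,a_j(z)a_j(z)^*=\omega^{-z}(\Phi\omega)\omega^{-\bar z}\le KI\qquad\text{when }\operatorname{Re}z=\tfrac12.\tag{7}$$

On the imaginary axis, each $a_j(z)$ is a self-adjoint unitary.

**Claim 3.2.** *The number $\delta=h_\nu(s)-\operatorname{tr}(\omega-\Phi^s\omega)L$ is at most $o(s)$.*

**Proof.** Concavity of $S$ gives $S(\Phi^m\omega)\ge S(\Phi^m\rho_0)$, and (6) gives $S(\omega)\le S(\rho_0)+M/\epsilon$. Using $D\ge0$ and then concavity in $s$,

$$\operatorname{tr}(\omega-\Phi^s\omega)L\ge S(\Phi^s\omega)-S(\omega)\ge\frac sm\Big(h_\nu(m)-\frac M\epsilon\Big)\ge s\bar h-1-M.$$

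Hence $\delta\le h(s)-s\bar h+M+2=o(s)$. ∎

Write $C_{jj'}(u)=a_{j'}a_j(iu)-a_j(iu)a_{j'}$.

**Claim 3.3.** *The quantity $\int\mathbb E_{j,j'}\|C_{jj'}(u)\,\omega^{1/2}\|_2^2\,d\mu(u)$ is negligible.*

**Proof.** Let

$$f(z)=\mathbb E\operatorname{tr}\big(\omega\,a_j(z)\,a_{j'}\,a_j(z)\,a_{j'}\big)=\mathbb E\operatorname{tr}\big((a_{j'}\omega^{1-z}a_j)(\omega^za_{j'}a_j(z))\big).$$

The integrand in the claim equals $2-2\operatorname{Re}f(iu)$, and $|f(iu)|\le1$. When $\operatorname{Re}z=\frac12$, the first factor in the last expression has $2$-norm one. The second has mean squared $2$-norm at most $K$, by (7). So $|f|\le\sqrt K$ on that line.

It follows that $v(z)=1-\operatorname{Re}(K^{-z}f(z))$ is a nonnegative harmonic function on $\Sigma$. Also $v(0)=0$, since $f(0)=1$.

Differentiating the four powers of $\omega$, and using $\omega-\Phi\omega=\epsilon(\rho_0-\omega)$, we find

$$-f'(0)=\operatorname{tr}(\omega-2\Phi\omega+\Phi^2\omega)L=\epsilon\operatorname{tr}(\rho_0-\Phi\rho_0)L-\epsilon\operatorname{tr}(\omega-\Phi\omega)L.$$

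The last trace is at least $S(\Phi\omega)-S(\omega)\ge0$. Next, $\operatorname{tr}\rho_0L\le-S(\rho_0)$. Finally, $\omega\ge\epsilon K^{-2}\Phi\rho_0$ implies $-\operatorname{tr}(\Phi\rho_0)L\le S(\Phi\rho_0)+\log(K^2/\epsilon)$. Together these give

$$\partial_xv(0)=\log K-f'(0)\le\epsilon\big(1+M+\log(K^2/\epsilon)\big),$$

which is negligible.

Harnack's inequality in the disc $|z-\frac14|<\frac14$ gives $v(x)\ge v(\frac14)\,x/(\frac12-x)$ for $0<x<\frac14$. Letting $x\to0$ shows that $v(\frac14)$ is negligible. By the Poisson formula, so is $\int v(iu)\,d\mu(u)$. The claim follows, since $1-\operatorname{Re}f(iu)\le v(iu)+\epsilon|u|$. ∎

### 3.3. Fitting the counterexample to the weight

Let $g$ have the distribution that defines $\omega$, on the finite group generated by the $a_j$. Form the block-diagonal matrices

$$T_0=\bigoplus_g\Pr(g)^{1/q}\,gT,\qquad\rho=(T_0T_0^*)^{q/2}=\bigoplus_g\Pr(g)\,g\rho_0g.$$

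Then $\|T_0\|_q=1$, $\|HT_0\|_q\le\epsilon$, and $S(\Phi^s\rho)-S(\rho)=h_\nu(s)$.

A matrix $C$ on the original row space, such as $a_j$ or a power of $\omega$, acts on the new one by acting in the same way on every block. Then $\operatorname{tr}C\rho=\operatorname{tr}C\omega$. Here and below, traces and norms that involve only matrices on the original row space are taken in that space.

Define

$$\Gamma_zX=\big[\sqrt{p_j}\,a_j(z)X\big]_j.$$

By (1), the norms of $\Gamma_zX$ depend on $X$ only through $XX^*$. The same is true of any block row of left multiples of $X$. We have

$$\|\Gamma_zX\|_{q(z)}\le K^{\operatorname{Re}z}\|X\|_{q(z)}\qquad(z\in\Sigma).\tag{8}$$

On the left boundary $\Gamma_z$ is an isometry, and on the right boundary (8) follows from (7). At an interior point, normalize $X$, write $XX^*=\tau^{2/q(z)}$, and apply (4) to $w\mapsto\Gamma_w\tau^{1/2-w}$. If $\tau$ is singular, take its powers on its support.

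**Claim 3.4.** *There is a point $z_0=\theta+it$ with $|t|\le1$ such that $\|\Gamma_{z_0}^sT_0\|_q\ge e^{-o(s)}$.*

**Proof.** Let $g$ now be a product of $s$ independent factors $a_j$, and put

$$f(z)=\big\langle(\Phi^s\rho)^z\,\Gamma_z^s\rho^{1/2-z},\ \Gamma_0^s\rho^{1/2}\big\rangle=\mathbb E_g\operatorname{tr}\big((\Phi^s\rho)^z\omega^{-z}g\,\omega^z\rho^{1-z}g\big).$$

Then $f(0)=1$, and

$$f'(0)=-S(\Phi^s\rho)-\operatorname{tr}(\Phi^s\omega)L+\operatorname{tr}\omega L+S(\rho)=-\delta.$$

By (3) and (8), $|f(z)|\le\|\Gamma_z^s\rho^{1/2-z}\|_{q(z)}\le K^{s\operatorname{Re}z}$. When $\operatorname{Re}z=\theta$, the middle term equals $\|\Gamma_z^sT_0\|_q$.

Let $\delta_1=\max(\delta,1)$, which is $o(s)$ by Claim 3.2, and let $G(z)=f(z)e^{\delta_1z^2}$. Let $z_0=\theta+it$ maximize $|G|$ on the line $\operatorname{Re}z=\theta$. Since $|G|\le1$ on the imaginary axis, the three lines theorem gives $|G(x)|\le|G(z_0)|^{x/\theta}$ for $0\le x\le\theta$. Differentiating at $0$ yields $|G(z_0)|\ge e^{-\theta\delta}$. Hence

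$$e^{\delta_1(t^2-\theta-\theta^2)}\le|f(z_0)|\le K^{s\theta}\le e^{\theta\delta_1}.$$

Thus $t^2\le2\theta+\theta^2<1$ and $|f(z_0)|\ge e^{-\delta_1}$. ∎

Put $T_l=\Gamma_{z_0}^lT_0$.

**Claim 3.5.** *Uniformly for $0\le l\le s$, both $\|HT_l\|_q$ and $\int\mathbb E_{j,j'}\|C_{jj'}(u)T_l\|_q\,d\mu(u)$ are negligible.*

**Proof.** Let $F_l(z)=\Gamma_z^l\rho^{1/2-z}$. Then $F_l(z_0)F_l(z_0)^*=T_lT_l^*$, and $\|F_l\|_\infty\le2$ on the right boundary. For a matrix $C$ on the original row space,

$$\|CF_l(iu)\|_2^2=\operatorname{tr}\big(C^*C\,\omega^{-iu}(\Phi^l\omega)\omega^{iu}\big)\le2\|C\omega^{1/2}\|_2^2.\tag{9}$$

If $\|C\|_\infty\le2$, then (5) applied to $CF_l$ gives $\|CT_l\|_q=O(\|C\omega^{1/2}\|_2^{2/q})$. Take $C=C_{jj'}(u)$ and average. Jensen's inequality and Claim 3.3 give the second assertion.

Next apply (5) to $(a_{j'}\Gamma_z-\Gamma_za_{j'})F_l(z)$. By (9), its squared $2$-norm at $iu$ is at most $2\,\mathbb E_j\|C_{jj'}(u)\omega^{1/2}\|_2^2$. So, as before,

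$$e_l:=\mathbb E_{j'}\|(a_{j'}\Gamma_{z_0}-\Gamma_{z_0}a_{j'})T_l\|_q$$

is negligible. We also have

$$HT_{l+1}-\Gamma_{z_0}HT_l=\kappa\,\mathbb E_{j'}\big((a_{j'}\Gamma_{z_0}-\Gamma_{z_0}a_{j'})T_l\big)b_{j'}.$$

Therefore $\|HT_{l+1}\|_q\le K\|HT_l\|_q+\kappa e_l$. Iterating proves the first assertion. ∎

By Claim 3.4, some $l<s$ satisfies $\|T_{l+1}\|_q\ge(1-o(1))\|T_l\|_q$. By (8), also $\|T_l\|_q\ge\frac12\|T_s\|_q\ge e^{-o(s)}$. So by Claim 3.5, the matrix $X=T_l/\|T_l\|_q$ satisfies

$$\|\Gamma_{z_0}X\|_q\to1,\qquad\|HX\|_q\to0,\qquad\int\mathbb E\|C_{jj'}(u)X\|_q\,d\mu(u)\to0.\tag{10}$$

Both $X$ and $\Gamma_{z_0}X$ have full row rank, because $T_0$ does and $a_0=I$. Write

$$X=\sigma^{1/q}U,\qquad\Gamma_{z_0}X=\|\Gamma_{z_0}X\|_q\,\tau^{1/q}V,$$

where $\sigma,\tau$ are states and $UU^*=VV^*=I$. Set $\psi=\sigma^{1/2}U$, so that $\|\psi\|_2=1$.

### 3.4. The contradiction

Consider the following operators on $S_2$:

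$$H(z)Y=\omega^{-z}H(\omega^zY)=\kappa\,\mathbb E_j\,a_j(z)Yb_j.$$

When $\operatorname{Re}z=\frac12$, the Cauchy–Schwarz inequality and (7) give $\|H(z)\|\le\kappa\sqrt K$. When $\operatorname{Re}z=-\frac12$, the same argument applies to the adjoint $Y\mapsto\kappa\,\mathbb E_j\,a_j(-\bar z)Yb_j^*$. Hence

$$\|H(z)\|\le2\kappa\qquad\text{for }|\operatorname{Re}z|\le\tfrac12.\tag{11}$$

By Cauchy's estimates, $H(z)$ is $4\kappa$-Lipschitz on the imaginary axis. Writing $H'$ for its derivative at $0$, they also give

$$\|H(-\theta)-H+\theta H'\|\le2\kappa\sum_{r\ge2}(2\theta)^r\le16\kappa\theta^2<\tfrac12.\tag{12}$$

The operator $H'$ is the commutator of $R$ with left multiplication by $L$, so it is skew-adjoint.

**Claim 3.6.** $\|H(-\theta)\psi\|_2\to0$.

**Proof.** Let

$$f(z)=K^{-z}\big\langle\tau^z\,\Gamma_{z+it}(\sigma^{1/2-z}U),\ \tau^{1/2}V\big\rangle.$$

By (3) and (8), $|f|\le1$ on $\Sigma$. Also $f(\theta)=K^{-\theta}\|\Gamma_{z_0}X\|_q\to1$. The Poisson formula gives $\int(1-\operatorname{Re}f(iu))\,d\mu(u)\to0$. At $z=iu$ both arguments of the inner product are unit vectors, and $|K^{-iu}-1|\le\epsilon|u|$. Hence

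$$\int\big\|\tau^{iu}\,\Gamma_{iu+it}(\sigma^{1/2-iu}U)-\tau^{1/2}V\big\|_2^2\,d\mu(u)\to0.\tag{13}$$

Put $B_j(u)=\tau^{iu}a_j(iu)\sigma^{1/2-iu}$. The $j$-th block of the first matrix in (13) is $\sqrt{p_j}\,\tau^{-it}B_j(u+t)\sigma^{it}U$, and the second matrix does not depend on $u$. A translation by at most $1$ changes the density of $\mu$ by a bounded factor. So the triangle inequality gives

$$\iint\mathbb E_j\|B_j(u)-B_j(w)\|_2^2\,d\mu(u)\,d\mu(w)\to0.$$

By averaging over an interval around $0$ that shrinks sufficiently slowly, we can choose $w=o(1)$ for which the inner integral tends to zero. After a change of variable,

$$\int\mathbb E_j\|B_j(w-u)-B_j(w)\|_2^2\,d\mu(u)\to0.$$

Multiply the difference by $\tau^{-i(w-u)}$ on the left and by $\kappa\,\sigma^{i(w-u)}Ub_j$ on the right, and average over $j$. This gives

$$\int\big\|H(iw-iu)\psi-\tau^{iu}H(iw)(\sigma^{1/2-iu}U)\big\|_2^2\,d\mu(u)\to0.$$

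By the Lipschitz bound we may replace $w$ by $0$. Thus the function

$$G(z)=H(-z)\psi-\tau^z\,H\big(\sigma^{1/2-z}U\big)$$

satisfies $\int\|G(iu)\|_2^2\,d\mu(u)\to0$. By (3) and (11), $\|G\|_2\le3\kappa$ on $\Sigma$. The $2$-norm version of (5) now gives $\|G(\theta)\|_2\to0$.

Finally, $G(\theta)=H(-\theta)\psi-\tau^\theta HX$, and $\|\tau^\theta HX\|_2\le\|HX\|_q\to0$ by (10). ∎

**Claim 3.7.** $\operatorname{Re}\langle H'\psi,R\psi\rangle\to0$.

**Proof.** Let $\varphi(z)=\langle(HH(z)-H(z)H)\psi,\psi\rangle$. The matrices $b_j$ commute, so

$$(HH(iu)-H(iu)H)\psi=\kappa^2\,\mathbb E\,C_{jj'}(u)\,\psi\,b_jb_{j'}.$$

Hölder's inequality gives $\|C\psi\|_2=\|C\sigma^{1/q}\sigma^\theta\|_2\le\|CX\|_q$ for every $C$. Thus $\int|\varphi(iu)|\,d\mu(u)\to0$ by (10).

The functions $\varphi$ are uniformly bounded on $|\operatorname{Re}z|\le\frac12$, by (11). Every locally uniform limit of them vanishes on the imaginary axis, and hence identically. By Montel's theorem, $\varphi'(0)\to0$. Since $H=R-\lambda$ and $H'$ is skew-adjoint, $\varphi'(0)=2\operatorname{Re}\langle H'\psi,R\psi\rangle$. ∎

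**Proof of Theorem 3.1.** Since $\lambda$ is imaginary, $\operatorname{Re}\langle H\psi,R\psi\rangle=\|R\psi\|_2^2$. Moreover $1\le\|R\psi\|_2\le4k$. By (12) and Claim 3.7,

$$\operatorname{Re}\langle H(-\theta)\psi,R\psi\rangle\ge\|R\psi\|_2^2-\tfrac12\|R\psi\|_2-o(1)\ge\tfrac12-o(1).$$

This contradicts Claim 3.6. ∎

## 4. Margin Complexity, γ₂ and Rank

We can now lower the exponent in $\gamma_2(A)\le\operatorname{rank}(A)^{1/2}$.

**Theorem 4.1.** *For every $k\ge1$ there is a constant $C_k$ such that every sign matrix with $mc(A)\le k$ satisfies*

$$\gamma_2(A)\le C_k\operatorname{rank}(A)^{\frac12-\frac1{25\sqrt k}}.$$

**Proof.** Let $r=\operatorname{rank}(A)$. Delete repeated rows and columns, which changes none of the three parameters. A row is determined by its entries in $r$ spanning columns. The VC dimension is at most $k^2$, so by the Sauer–Shelah lemma there are at most $n:=(r+1)^{k^2}$ rows. The same holds for the columns.

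By Section 2.2, there is a distribution on pairs of sign vectors such that $B=2k\,\mathbb E\,\alpha\beta^t$ satisfies $A_{xy}B_{xy}\ge1$ for all $x,y$. Take $N=\lceil32k^2\log(4n^2)\rceil$ independent samples. By Hoeffding's inequality, a given entry of $\frac{2k}N\sum_j\alpha_j\beta_j^t$ differs from that of $B$ by more than $\frac12$ with probability at most $2e^{-N/(32k^2)}\le1/(2n^2)$. So for some outcome, $P=\frac{4k}N\sum_j\alpha_j\beta_j^t$ satisfies $A_{xy}P_{xy}\ge1$ everywhere.

Let $\theta$, $q$ and $R$ be as in Section 3. Let $\mathcal C$ be the boundary of the half-disc $\{\operatorname{Re}\lambda>0,\ |\lambda|<8k\}$. On its straight part, Theorem 3.1 bounds the norm of $(\lambda-R)^{-1}$ on $S_q$ by $C(k,\eta)e^{\eta N}$. On the arc this norm is at most $1/(4k)$, since $R$ has norm at most $4k$. Cauchy's formula, applied to each entry, gives

$$\tfrac12(J+A)\circ T=\frac1{2\pi i}\oint_{\mathcal C}(\lambda-R)^{-1}T\,d\lambda.$$

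Hence $T\mapsto A\circ T$ has norm $O_{k,\eta}(e^{\eta N})$ on $S_q$. By duality it has the same norm on $S_{q'}$, where $1/q+1/q'=1$.

For unit vectors $u,v$, the matrix $A\circ uv^*$ has rank at most $r$. Therefore

$$\|A\circ uv^*\|_1\le r^{1/q}\|A\circ uv^*\|_{q'}=O_{k,\eta}\Big(e^{\eta N}r^{\frac12-\frac1{24\sqrt k}}\Big).$$

Since $N=O(k^4\log(r+1))$, we can choose $\eta=\eta(k)$ so that $e^{\eta N}\le(r+1)^{1/(600\sqrt k)}$. As $\frac1{24}-\frac1{600}=\frac1{25}$, the theorem follows from (2). ∎

## 5. Matrices with a Nearly Optimal Gap

**Theorem 5.1.** *There is an absolute constant $C$ such that for all $k,n\ge2$, some $n\times n$ sign matrix satisfies $mc(A)\le k$ and*

$$\gamma_2(A)\ge\frac1{\sqrt{3k}}\;n^{\frac12-\frac{C\log k}{\sqrt k}}.$$

By the theorem of Golod and Shafarevich [5], see also [11], some real quadratic field has an infinite Hilbert 2-class field tower. Consequently there is a constant $D_0\ge1$ such that, for every power of two $\ell$, some totally real field of degree $\ell$ has discriminant at most $D_0^\ell$.

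Put $\Delta=4\sqrt{D_0}$ and $d=\lfloor\sqrt k/(3\Delta^2)\rfloor$. If $d=0$, then $k$ is bounded, and $A=J$ proves the theorem for large enough $C$. So assume $d\ge1$.

Let $\ell\ge1$ be the least power of two with $d\ell\ge\log_2n$. Take a field as above, with ring of integers $\mathcal O$ and real embeddings $\sigma_1,\dots,\sigma_\ell$. These embeddings identify $\mathcal O$ with a lattice in $\mathbb R^\ell$ of covolume at most $D_0^{\ell/2}$. The norm of an algebraic integer is an integer, so

$$\prod_{i=1}^\ell|\sigma_i(x)|\ge1\qquad\text{for every nonzero }x\in\mathcal O.\tag{14}$$

Let $\mathcal B=\mathcal O\cap[-\Delta,\Delta]^\ell$. By averaging, some translate of $[0,\Delta]^\ell$ contains at least $4^\ell$ lattice points. Subtracting one of them shows that $|\mathcal B|\ge4^\ell$.

**Claim 5.2.** *There are vectors $x_1,\dots,x_n,y_1,\dots,y_n\in\mathcal B^d$ and an additive character $\chi$ of $\mathcal O$ such that $W=(\chi(x_a\cdot y_b))_{a,b}$ satisfies $\gamma_2(W)\ge\sqrt{n/3}$.*

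**Proof.** For independent uniform $x,x',y,y'\in\mathcal B$, let

$$t(\chi)=\mathbb E\,\chi\big((x-x')(y-y')\big)=\mathbb E_{x,x'}\big|\mathbb E_y\,\chi((x-x')y)\big|^2\ge0.$$

The average of $t(\chi)$ over all characters is the probability that $(x-x')(y-y')=0$. This is at most $2\cdot4^{-\ell}\le2^{-\ell}$. Fix $\chi$ with $t(\chi)\le2^{-\ell}$, and choose the $2n$ vectors independently and uniformly. Then

$$\mathbb E\|W\|_4^4=\sum_{a,a',b,b'}\mathbb E\,\chi\big((x_a-x_{a'})\cdot(y_b-y_{b'})\big)\le2n^3+n^4t(\chi)^d\le3n^3.$$

Fix an outcome with $\|W\|_4^4\le3n^3$. By (2) and Hölder's inequality,

$$\gamma_2(W)\ge\frac{\|W\|_1}n\ge\frac{\|W\|_2^3}{n\|W\|_4^2}\ge\sqrt{n/3}.\qquad∎$$

Let $\mathcal V$ be the set of values of $x_a\cdot y_b$. For $w\in\mathcal V$, let $E_w$ be the $0,1$ matrix of the relation $x_a\cdot y_b=w$, and let $A_w=J-2E_w$.

**Claim 5.3.** *For every $w\in\mathcal V$ we have $mc(A_w)\le k$.*

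**Proof.** Let $V_i=(\sigma_i(x_a\cdot y_b-w))_{a,b}$. The vectors $\sigma_i(x_a)$ and $\sigma_i(y_b)$ have length at most $\Delta\sqrt d$, and $|\sigma_i(w)|\le d\Delta^2$. So $\gamma_2(V_i)\le2d\Delta^2$. By (2), the matrix

$$Q=\frac1\ell\sum_{i=1}^\ell V_i\circ V_i$$

satisfies $\gamma_2(Q)\le4d^2\Delta^4$.

The entry $Q_{ab}$ vanishes when $x_a\cdot y_b=w$. Otherwise it is at least $1$, by (14) and the inequality of arithmetic and geometric means. Therefore

$$mc(A_w)\le\gamma_2(2Q-J)\le8d^2\Delta^4+1\le k.\qquad∎$$

**Proof of Theorem 5.1.** The set $\mathcal V$ lies in $[-d\Delta^2,d\Delta^2]^\ell$. By (14), any two of its points differ by at least $1$ in some coordinate. Hence $|\mathcal V|\le(2d\Delta^2+1)^\ell\le k^{\ell/2}$.

Since $W=\sum_{w\in\mathcal V}\chi(w)E_w$, some $w$ satisfies $\gamma_2(E_w)\ge k^{-\ell/2}\sqrt{n/3}$. Also $\gamma_2(E_w)\le\frac12(1+\gamma_2(A_w))\le\gamma_2(A_w)$. Using $\ell\le1+2(\log_2n)/d$, we obtain

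$$\gamma_2(A_w)\ge\frac1{\sqrt{3k}}\;n^{\frac12-\frac{\log_2k}d}.$$

As $d\ge\sqrt k/(6\Delta^2)$, this and Claim 5.3 complete the proof. ∎

**Remark 5.4.** A public-coin protocol of cost $b$ for $A$ gives $mc(A)\le2^{O(b)}$. This inequality cannot yield Theorem 5.1. Indeed, repeating the protocol gives an entrywise $\delta$-approximation of $A$ whose $\gamma_2$ norm is $\delta^{-O(b)}$, for any $\delta\le\frac12$. Hence $\gamma_2(A)\le\delta^{-O(b)}+\delta\sqrt n$. Optimizing over $\delta$ shows that $\gamma_2(A)\ge n^{1/2-\varepsilon}$ for large $n$ forces $b=\Omega(1/\varepsilon)$.

## 6. Remaining problems

Our bounds leave three questions open.

- Is the factor $\log k$ in Theorem 5.1 necessary?
- How does $C_k$ grow? The proof of Theorem 3.1 passes to a subsequence and gives no explicit constant.
- What is the trade-off when $k$ grows with $n$? Theorem 5.1 reaches $\sqrt n/(\log n)^{O(1)}$ at $k=\log^2n$. At $k=\log n$ the example of [10] remains better, so Theorem 4.1 cannot hold with $C_k$ polynomial in $k$.

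## References

[1] A. Adibelli and I. Tomon: Discrepancy of geometric incidences, arXiv:2608.28354, 2026.

[2] N. Alon, T. F. Bloom, W. T. Gowers, D. Litt, W. Sawin, A. Shankar, J. Tsimerman, V. Wang and M. M. Wood: Remarks on the disproof of the unit distance conjecture, arXiv:2605.20695, 2026.

[3] S. Beigi: Sandwiched Rényi divergence satisfies data processing inequality, *J. Math. Phys.* **54** (2013), 122202.

[4] J. M. Combes and L. Thomas: Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* **34** (1973), 251–270.

[5] E. S. Golod and I. R. Shafarevich: On the class field tower, *Izv. Akad. Nauk SSSR Ser. Mat.* **28** (1964), 261–272.

[6] M. Göös, N. Harms and A. Riazanov: Equality is far weaker than constant-cost communication, arXiv:2507.11162, 2025.

[7] A. Jenčová: Preservation of a quantum Rényi relative entropy implies existence of a recovery map, arXiv:1604.02831, 2016.

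[8] V. A. Kaimanovich and A. M. Vershik: Random walks on discrete groups: boundary and entropy, *Ann. Probab.* **11** (1983), 457–490.

[9] T. Lee, A. Shraibman and R. Špalek: A direct product theorem for discrepancy, in *Proc. 23rd IEEE Conference on Computational Complexity*, pages 71–80, 2008.

[10] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman: Complexity measures of sign matrices, *Combinatorica* **27** (2007), 439–463.

[11] P. Roquette: On class field towers, in *Algebraic Number Theory* (J. W. S. Cassels and A. Fröhlich, eds.), pages 231–249, Academic Press, 1967.

[12] I. Ya. Shneiberg: Spectral properties of linear operators in interpolation families of Banach spaces, *Mat. Issled.* **9** (1974), 214–229.

[13] D. Sutter, M. Berta and M. Tomamichel: Multivariate trace inequalities, *Comm. Math. Phys.* **352** (2017), 37–58.

[14] M. Tomamichel: *Quantum Information Processing with Finite Resources*, Springer, 2016.
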